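# The Sample Complexity of Privately Escaping Saddle Points in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private (DP) minimization over $\mathbb R^d$, second-order stationary points can be found with $\tilde O(\sqrt d)$ samples, as can first-order ones. Xu et al. (2026) give a similar guarantee for nonconvex–strongly-concave minimax problems. We determine where this phenomenon ends.

Call $x$ a $(\gamma,R)$-local minimum if no point within distance $R$ lowers the value function by more than $\gamma R^2$. For an unconstrained dual with condition number $\kappa$ and $\rho$-Lipschitz Hessians, the sample complexity jumps at $R_*=\gamma/(\kappa^{3/2}\rho)$. Up to $R_*$, $\tilde O(\sqrt d/\varepsilon)$ samples suffice in any dual dimension. A constant factor beyond $R_*$, every private algorithm needs $\Omega(d/\varepsilon)$. At larger radii we obtain the optimal bound $\tilde\Theta(\sqrt\kappa Md/(\gamma R\varepsilon))$, where $M$ bounds the gradient difference between records.

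If the dual is merely concave, or is constrained and high-dimensional, the cheap regime disappears. There are strict saddles that take $\Omega(d/\varepsilon)$ samples to escape at any scale, although $\tilde O(\sqrt d/\varepsilon)$ samples still give first-order stationarity. The lower bounds hold for empirical and population objectives, with no restriction on computation.

## 1 Introduction

Adversarial training, generative adversarial networks and robust learning all minimize a value function $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. This function is usually nonconvex, so a point with a small gradient may be a saddle. A second-order stationary point (SOSP) is preferable because no nearby point is much better.

When $f$ averages sensitive records, the model $x\in\mathbb R^d$ should also be differentially private. In minimization, the known rates for private SOSP match those for first-order points (Arora et al., 2023; Ganesh et al., 2023; Liu & Talwar, 2024). Both tasks take about $\sqrt d$ samples, whereas private global optimization takes about $d$. Xu et al. (2026) began the study of private SOSP for minimax problems and reported the same rates.

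**Table 1.** Dependence of $n\varepsilon$ on the dimensions for empirical objectives, with other parameters fixed. "Regular" means strongly concave and unconstrained. The dual dimension is $d_y$, and $\rho_\Phi$ is the Lipschitz constant of $\nabla^2\Phi$. Lower bounds are worst-case over $d_y$.

| Result | Inner problem | Guarantee | $n\varepsilon$ |
|---|---|---|---|
| Ganesh et al. (2023) | none | radius $R\lesssim\gamma/\rho$ | $\tilde O(\sqrt d)$ |
| Lowy & Liu (2025) | regular | first order | $\tilde O(\sqrt d)$ |
| Xu et al. (2026) | strongly concave | radius $R\lesssim\gamma/\rho_\Phi$ | $\tilde O(\sqrt{d+d_y})$ |
| Theorem 1 | regular | radius $R\le R_*$ | $\tilde O(\sqrt d)$ |
| Theorems 2, 3 | regular | radius $R\ge CR_*$ | $\tilde\Theta(d)$ |
| Proposition 1 | concave, or constrained | first order | $\tilde O(\sqrt d)$ |
| Theorems 3, 4 | concave, or constrained | any fixed radius $R\le1$ | $\tilde\Theta(d)$ |

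Their guarantee is stated through $\rho_\Phi$. The standard bound on this constant is $O(\kappa^3\rho)$ (Luo et al., 2022), and it can be infinite when a dual constraint is active. The neighborhood on which the output is certified therefore shrinks as the adversary gets stronger. We ask whether a better algorithm could avoid this, and show that beyond an explicit radius none can.

Our results are the following.

1. **A threshold between $\sqrt d$ and $d$.** For regular problems we locate the jump at $R_*=\gamma/(\kappa^{3/2}\rho)$, up to a universal constant. Below it, our algorithm attains the rate $(\sqrt d/(n\varepsilon))^{2/3}$ with no dependence on $d_y$.
2. **Optimal sample complexity at larger radii.** Our upper and lower bounds agree, up to a logarithm, in dimension, privacy, accuracy and condition number.
3. **Saddles that are expensive at every scale.** Without regularity, the optimal curvature tolerance is $\tilde\Theta(\min\{1,d/(n\varepsilon)\})$. When $\sqrt d\ll n\varepsilon\ll d$, first-order error tends to zero while second-order error stays constant. To our knowledge, this is the first such separation for private optimization with Hessian-Lipschitz losses.

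## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). Datasets $S,S'\in\mathcal Z^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$ for all neighbors and all events $E$.

Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon/2$. The *sensitivity* of a query is its largest change, in Euclidean norm, between neighbors.

Given a finite set $\mathcal X$ and scores of sensitivity $t$, the exponential mechanism is $(\varepsilon,0)$-DP. With probability $0.9$ it returns a point whose score is within $(2t/\varepsilon)\log(10|\mathcal X|)$ of the minimum (McSherry & Talwar, 2007).

### 2.2 Second Order Optimality for Minimax Optimization

Let $\mathcal Y\subseteq\mathbb R^{d_y}$ be closed and convex. The empirical and population objectives are
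$$f_S(x,y)=\frac1n\sum_{i=1}^nF(x,y;z_i),\qquad f(x,y)=\mathbb E_zF(x,y;z).$$
Their maxima over $y\in\mathcal Y$ are $\Phi_S(x)$ and $\Phi(x)$. Definitions stated for $\Phi$ apply to both. The notation $\tilde O$ hides logarithms, including those of $1/\delta$, but no function of $d_y$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** $\|\nabla F(x,y;z)-\nabla F(x,y;z')\|\le M$ for all $x,y,z,z'$.

**Assumption 2.** In $(x,y)$, the gradient of $F$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz in operator norm.

**Assumption 3.** Each $F(x,\cdot\,;z)$ is $\mu$-strongly concave, with $\mu\ge0$. If $\mu=0$, then $\mathcal Y$ has finite diameter $D$.

**Assumption 4.** The input satisfies $\Phi(0)-\inf\Phi\le\Delta$.

For $\mu>0$ put
$$\kappa=L/\mu,\qquad L_\Phi=2\kappa L,\qquad\bar\rho=\kappa^{3/2}\rho .$$
In this case the maximizer $y^\star(x)$ is unique, $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz (Lin et al., 2020).

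The problem is **regular** if $\mu>0$ and $\mathcal Y=\mathbb R^{d_y}$. Then $\nabla^2\Phi(x)$ is the Schur complement of the $y$-block in $Q=\nabla^2f(x,y^\star(x))$ (Luo et al., 2022, Lemma 2). Writing $Q[h,k]$ for the quadratic form of $Q$, this says
$$h^\top\nabla^2\Phi(x)h=\max_kQ[h,k].\tag{1}$$

**Definition 2.** Let $\operatorname{gap}_R(x)=\Phi(x)-\min_{\|h\|\le R}\Phi(x+h)$. The point $x$ is a **$(\gamma,R)$-local minimum** if $\operatorname{gap}_R(x)\le\gamma R^2$.

This is what an SOSP is used to certify. Suppose $\nabla^2\Phi$ is $\rho_\Phi$-Lipschitz, $\|\nabla\Phi(x)\|\le\alpha$ and $\nabla^2\Phi(x)\succeq-\sqrt{\rho_\Phi\alpha}\,I$. Then $x$ is a $(2\sqrt{\rho_\Phi\alpha},\sqrt{\alpha/\rho_\Phi})$-local minimum. Conversely, a $(\gamma,R)$-local minimum has $\nabla^2\Phi(x)\succeq-(2\gamma+\rho_\Phi R/3)I$. Definition 2 also makes sense when $\Phi$ has no Hessian.

First-order stationarity already gives $\gamma=L$, so second-order information corresponds to $\gamma\ll L$.

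An algorithm *finds* a point if it returns one with probability at least $0.9$ on every input satisfying Assumption 4. It knows $F$, releases only $x$, and must be private on all datasets.

## 3 Challenges

The familiar lower bounds for private stationarity come from mean estimation and stop at $\sqrt d$. A bound of order $d$ calls for a choice among exponentially many candidates. In smooth minimization that choice cannot be hidden in a small ball. The objective is nearly quadratic there, and a noisy power method finds its negative curvature.

In a minimax problem, a short step in $x$ can move $y^\star(x)$ a long way. The value function near $x$ can then reflect the loss on a large region of the dual space. To exploit this, we must keep the loss of every individual record smooth and concave in $y$.

The same effect obstructs matching upper bounds. Since $y^\star$ is only $\kappa$-Lipschitz, direct estimates give the radius $\gamma/(\kappa^3\rho)$ and the sensitivity $\kappa MR/n$ for $\operatorname{gap}_R$. Both are too weak by a power of $\kappa$.

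## 4 Main Theory

Algorithm 1 handles radii below the threshold. It evaluates gradients and Hessian-vector products of $\Phi_S$. Each evaluation reduces to strongly concave maximization, which we treat as exact. The dual solutions are never released and receive no noise. Put $\alpha_H=\sqrt{\bar\rho\alpha}$; the other parameters are set in Appendix B.1.

> **Algorithm 1: Private descent on the value function**
>
> 1. Set $x=0$ and $v=\nabla\Phi_S(0)+\mathcal N(0,\sigma_1^2I)$. This counts as a refresh.
> 2. If $\|v\|\ge\alpha/2$, set $h=-s_1v/\|v\|$. Otherwise run Algorithm 2 at $x$. If it finds nothing, **return** $x$. If it finds $u$, set $h=\pm s_2u$ with $\langle v,h\rangle\le0$.
> 3. If the step $h$ would make the total path length exceed $P$, **return** $x$.
> 4. If the path length since the last refresh, including $h$, exceeds $q$, refresh: $v\leftarrow\nabla\Phi_S(x+h)+\mathcal N(0,\sigma_1^2I)$. Otherwise set
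> $$v\leftarrow v+\nabla\Phi_S(x+h)-\nabla\Phi_S(x)+\mathcal N(0,\sigma_1^2\|h\|I/q).$$
> 5. Set $x\leftarrow x+h$ and go to step 2.

> **Algorithm 2: Search for negative curvature**
>
> Make $6\iota$ attempts. In each, draw a uniform unit vector $u$ and repeat the following $K$ times.
>
> 1. Set $w=\nabla^2\Phi_S(x)u+\mathcal N(0,\sigma_2^2I)$.
> 2. If $\langle u,w\rangle\le-3\alpha_H/8$, **return** $u$.
> 3. Replace $u$ by the normalization of $u-w/(4L_\Phi)$.

### 4.1 Key Idea and Proof Strategy

**(i) Only responses of size $\sqrt\kappa R$ matter.** If the maximizer moves by $k$, its response raises the value by at least $\mu\|k\|^2/2$. Curvature in $x$ can recover at most $LR^2/2$ over a step of length $R$. Directions of negative curvature therefore have $\|k\|\lesssim\sqrt\kappa R$. Their cubic error is $\rho(\sqrt\kappa R)^3$, which equals $\gamma R^2$ at $R=R_*$.

**(ii) The adversary makes a global problem local.** Past $R_*$, the cubic error can hold $2^{\Omega(d)}$ separate wells. We let the depth of each well record its agreement with a hidden sign vector. A local minimum then reveals most of the signs.

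**(iii) Homogeneity removes the scale.** With mere concavity, or with a conic constraint, the adversary can respond to the direction of $x$ however small $x$ is. The same choice then appears in every neighborhood of one saddle.

### 4.2 Local Minima with Empirical Loss

The first lemma makes idea (i) precise.

**Lemma 1.** *For a regular problem, let $g=\nabla\Phi(x)$ and $\mathcal H=\nabla^2\Phi(x)$. For every $h$,*
$$\Phi(x+h)\ge\Phi(x)+\langle g,h\rangle+\tfrac12\min\{h^\top\mathcal Hh,0\}-\tfrac12\bar\rho\|h\|^3.\tag{2}$$
*If $h^\top\mathcal Hh\le0$ and $\bar\rho\|h\|\le L$, then*
$$\Phi(x+h)\le\Phi(x)+\langle g,h\rangle+\tfrac12h^\top\mathcal Hh+\bar\rho\|h\|^3.\tag{3}$$

Inequality (3) guarantees progress along negative curvature, and (2) certifies the output.

**Theorem 1 (below the threshold).** *Consider a regular problem, $0<\alpha\le L^2/\bar\rho$ and $\beta\in(0,1)$. There is a sample size*
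$$n_0=\tilde O\!\left(\frac{B\sqrt d}{\varepsilon\alpha^{3/2}}\right),$$
*with $B$ depending only on $M,L,\mu,\rho,\Delta$, such that Algorithm 1 is $(\varepsilon,\delta)$-DP for $n\ge n_0$. With probability at least $1-\beta$ its output satisfies*
$$\|\nabla\Phi_S(x)\|\le\alpha,\qquad\nabla^2\Phi_S(x)\succeq-\sqrt{\bar\rho\alpha}\,I.$$
*If $\gamma\le L$ and $R\le R_*=\gamma/\bar\rho$, the choice $\alpha=\gamma R/4$ makes this output a $(\gamma,R)$-local minimum.*

**Remark 1.** This is the rate $\alpha=\tilde O((\sqrt d/(n\varepsilon))^{2/3})$ stated by Xu et al. (2026), with $d$ in place of $\max\{d,d_y\}$ and $\kappa^{3/2}\rho$ in place of $\rho_\Phi$.

No algorithm can extend this radius by more than a constant factor without paying for the full dimension.

**Theorem 2 (above the threshold).** *Let $d_0=\min\{d,d_y\}\ge20$, $\kappa\ge16$, $\gamma\le cL$ and $\Delta\ge100\gamma R^2$. Suppose that*
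$$\Lambda:=\min\left\{\frac R{R_*},\ \frac{\kappa L}\gamma,\ \frac{\sqrt\kappa M}{\gamma R}\right\}\ge C.$$
*If $n\le c\Lambda d_0/\varepsilon$, there is a regular loss with these parameters for which no $(\varepsilon,\delta)$-DP algorithm finds a $(\gamma,R)$-local minimum of $\Phi_S$.*

To match this bound we select a point using a square root of the gap.

**Lemma 2.** *If $\mu>0$, then for every $x$ the score $V_S(x)=\sqrt{4\operatorname{gap}_R(x)+LR^2}$, computed from $\Phi_S$, has sensitivity at most $10M/(n\sqrt\mu)$.*

**Theorem 3 (any radius).** *Let $\gamma\le L$, with $\mathcal Y$ arbitrary. An $(\varepsilon,0)$-DP algorithm finds a $(\gamma,R)$-local minimum of $\Phi_S$ once $n$ is at least*
$$\tilde O\!\left(\frac{\sqrt\kappa Md}{\gamma R\varepsilon}\right)\ \text{ if }\mu>0,\qquad\qquad\tilde O\!\left(\frac{M(R+D)d}{\gamma R^2\varepsilon}\right)\ \text{ if }\mu=0.$$

**Remark 2.** Under the conditions of Theorem 2, with $d_y\ge d$, the dependence on $d$ and $\varepsilon$ is thus $\tilde\Theta(d/\varepsilon)$. If also $\sqrt\kappa R\ge\max\{M/L,\sqrt{M/\rho}\}$, the last term of $\Lambda$ is the smallest. The optimal sample complexity is then
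$$\tilde\Theta\!\left(\frac{\sqrt\kappa Md}{\gamma R\varepsilon}\right).$$

We next drop regularity. The first-order guarantee remains cheap.

**Proposition 1.** *For any $\mu\ge0$ and any $\mathcal Y$, an $(\varepsilon,\delta)$-DP algorithm finds an $(L,R)$-local minimum of $\Phi_S$ with $\tilde O(\sqrt d/\varepsilon)$ samples. If $\mu>0$, the same holds for finding a point with $\|\nabla\Phi_S\|\le\alpha$. The hidden factors depend on the accuracy and on the constants in Assumptions 1–4.*

The second-order guarantee becomes expensive at all radii simultaneously.

**Theorem 4 (a saddle that is hard at every scale).** *Let $d\ge20$, $n\ge1$ and $\gamma_n=c\min\{1,d/(n\varepsilon)\}$. Consider either setting:*

- *(a) $\mu=0$ and $d_y=d(d+1)/2$;*
- *(b) $\mu=1$ and $d_y\le2^d$, with $F$ quadratic in $y$.*

*There are a compact $\mathcal Y$, a loss and a family of datasets for which $M,L,\rho,\Delta$, the diameter of $\mathcal Y$ and $\sup\|\nabla F\|$ are at most $C$, and the following hold.*

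1. *On each dataset the origin is a strict saddle: $\Phi_S(0)=0$, $\nabla\Phi_S(0)=0$, and some unit vector $u$ has $\Phi_S(su)\le-\gamma_ns^2$ for all $s\in[0,1]$.*
2. *For every $(\varepsilon,\delta)$-DP algorithm there is a dataset on which, with probability greater than $0.1$, the output satisfies*
$$\Phi_S(x)\ge\Phi_S(0)\qquad\text{and}\qquad\operatorname{gap}_R(x)>\gamma_nR^2\ \text{ for all }R\in(0,1].$$

**Remark 3.** With Theorem 3, this shows that the optimal $\gamma$ at any fixed $R\le1$ is $\tilde\Theta(\min\{1,d/(n\varepsilon)\})$ in both settings.

**Remark 4.** Instance (b) meets all five assumptions that Xu et al. (2026) place on the loss, with $\kappa=O(1)$. It does not contradict their theorems, whose bounds involve $d_y$ and $\rho_\Phi$. It does show why a pointwise test is inadequate under constraints. Points arbitrarily close to its saddle have a tiny gradient and a positive definite Hessian (Appendix B.1).

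### 4.3 Local Minima with Population Loss

Suppose now that the records are independent draws. The hard datasets above have distributional versions. On the positive side, privacy transfers local minimality from the sample to the population.

**Theorem 5.** *Theorems 2 and 4 hold with distributions in place of datasets and $\Phi$ in place of $\Phi_S$.*

*Conversely, consider a regular problem in which every sample satisfies Assumption 4. For fixed $\gamma\le L$, $R\le R_*/50$ and problem constants, an $(\varepsilon,\delta)$-DP algorithm finds a $(\gamma,R)$-local minimum of $\Phi$ with $\tilde O(\sqrt d/\varepsilon)$ samples.*

**Remark 5.** The threshold is therefore the same, up to a constant, for both objectives. We have not optimized the dependence on accuracy in the population upper bound.

## 5 Conclusion

For regular minimax problems, private local minimization costs $\tilde O(\sqrt d)$ samples up to the radius $\gamma/(\kappa^{3/2}\rho)$ and $\tilde\Theta(d)$ a constant factor beyond it. A merely concave adversary, or a constrained one of high dimension, forces the higher cost at every radius.

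Two questions remain open here. We do not show that the exponent $2/3$ in Theorem 1 is optimal. We also do not determine the cost at arbitrarily small radii when the dual is constrained, well conditioned and of polynomial dimension.

## Impact Statement

This work is theoretical. It identifies settings in which a privacy guarantee and a claim of local optimality cannot both be supported by a small dataset.

## References

- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- Davis, Díaz, Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815, 2021.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
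- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Ganesh, Liu, Oh, Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. NeurIPS, 2023.
- Hardt, Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
- Kontogiannis, Panageas, Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.
- Lin, Jin, Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
- Liu, Talwar. Adaptive batch size for privately finding second-order stationary points. 2024.
- Lowy, Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. arXiv:2506.12994, 2025.
- Luo, Li, Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022.
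- McSherry, Talwar. Mechanism design via differential privacy. FOCS, 2007.
- Murty, Kabadi. Some NP-complete problems in quadratic and nonlinear programming. Mathematical Programming, 1987.
- Steinke, Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- Xu, Tao, Ding, Fan, Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
- Zhang, Zhang, Wu, Zhang, Zheng, Fang, Li, Lin. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.
- Zhou, Chen, Luo, Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

## A Related Work

**SOSP for minimax optimization.** Luo et al. (2022) analyze cubic Newton steps using $\rho_\Phi\le4\sqrt2\kappa^3\rho$. Zhou et al. (2026) and Zhang et al. (2026) show that a Moreau envelope has an $O(\kappa^{3/2}\rho)$-Lipschitz Hessian and derive tight oracle bounds. The scale $\kappa^{3/2}\rho$ is theirs, and Lemma 1 is a one-sided version for $\Phi$ itself. Its role as a threshold for sample complexity is new here.

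Davis et al. (2021) express second-order guarantees for nonsmooth functions through minorants on a ball, in the spirit of Definition 2. Constraints are known to make second-order optimality computationally hard (Murty & Kabadi, 1987; Kontogiannis et al., 2026). Theorem 4 gives an obstruction that persists with unlimited computation.

**DP minimax and bilevel optimization.** The closest work is Xu et al. (2026), which perturbs both players and proves no lower bound. Solving the inner problem without noise is an idea of Lowy & Liu (2025). They obtain the first-order rate $(\sqrt d/(n\varepsilon))^{1/2}$, and Proposition 1 is a small extension of their argument.

**DP SOSP and selection.** Our algorithm combines SPIDER (Fang et al., 2018; Arora et al., 2023), refreshes triggered by movement (Ganesh et al., 2023) and the noisy power method (Hardt & Price, 2014). Lemma 3 below is an elementary form of the known hardness of private selection (Steinke & Ullman, 2017). Ganesh et al. (2023) used selection to lower-bound global nonconvex excess risk. Our constructions place it inside a local problem while keeping the loss smooth.

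## B Proof

### B.1 Proofs for the Empirical Loss

#### Proof of Lemma 1

Let $y=y^\star(x)$, and let $k^\star$ attain the maximum in (1), so that $Q_{yx}h+Q_{yy}k^\star=0$. Put $E=-k^{\star\top}Q_{yy}k^\star\ge\mu\|k^\star\|^2$. Then
$$Q[h,\tau k^\star]=h^\top Q_{xx}h+(2\tau-\tau^2)E,\qquad h^\top Q_{xx}h\ge-L\|h\|^2.$$

Choose $\tau=1$ if $E\le L\|h\|^2$, and $\tau=L\|h\|^2/E$ otherwise. In the first case $Q[h,\tau k^\star]=h^\top\mathcal Hh$. In the second it is at least $-L\|h\|^2+\tau E=0$. In both cases $\|\tau k^\star\|^2\le\kappa\|h\|^2$.

The second-order Taylor expansion of $f(x+h,y+\tau k^\star)$ therefore has error at most
$$\tfrac\rho6(2\kappa)^{3/2}\|h\|^3\le\tfrac12\bar\rho\|h\|^3.$$
Its linear term is $\langle g,h\rangle$, since $\nabla_yf(x,y)=0$. As $\Phi(x+h)\ge f(x+h,y+\tau k^\star)$, this proves (2).

If $h^\top\mathcal Hh\le0$, then $E\le L\|h\|^2$ and $\tau=1$. The linear expansion of $\nabla_yf$ vanishes at $(x+h,y+k^\star)$, so $\|\nabla_yf\|\le\rho\kappa\|h\|^2$ there. Strong concavity gives
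$$\Phi(x+h)-f(x+h,y+k^\star)\le\frac{\rho^2\kappa^2\|h\|^4}{2\mu}=\frac{\bar\rho^2\|h\|^4}{2L}\le\tfrac12\bar\rho\|h\|^3.$$
Adding the Taylor expansion proves (3). ∎

#### Proof of Theorem 1

Let $G$ and $H$ be the constants of Lemma 4. Set
$$s_1=\frac\alpha{2L_\Phi},\quad s_2=\frac{\alpha_H}{16\bar\rho},\quad P=\frac{512\Delta}\alpha,\quad q=\frac GH,\quad K=\left\lceil\frac{40L_\Phi\log(4d)}{\alpha_H}\right\rceil.$$
There are at most $T=1+\lfloor P/\min\{s_1,s_2\}\rfloor$ iterates. Set
$$\iota=\left\lceil2\log\frac{27dKT^2}\beta\right\rceil,\qquad\sigma_1=\frac\alpha{1024\sqrt{d\iota}},\qquad\sigma_2=\frac{\alpha_H}{64\sqrt{d\iota}}.$$

**Privacy proof.** Define the cost of a query as its squared sensitivity divided by its noise variance. Lemma 4 bounds the three kinds of cost.

- There are at most $1+P/q$ refreshes, each costing $G^2/(n\sigma_1)^2$.
- A difference query has sensitivity $H\|h\|/n$ and costs $GH\|h\|/(n\sigma_1)^2$.
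- There are at most $1+P/s_2$ calls to Algorithm 2, each costing $6\iota KH^2/(n\sigma_2)^2$.

On every run the total is therefore at most
$$\frac{G^2+2GHP}{n^2\sigma_1^2}+\frac{6\iota K(1+P/s_2)H^2}{n^2\sigma_2^2}=\tilde O\!\left(\frac{B^2d}{n^2\alpha^3}\right).$$
Here we used $\alpha\le L^2/\bar\rho$ and put
$$B^2=\left(GH+\frac{H^2L_\Phi}{\bar\rho}\right)\left(\Delta+\frac{GL^2}{H\bar\rho}+\frac{L^3}{\bar\rho^2}\right).$$
Lemma 5 gives privacy for $n\ge n_0$.

**Convergence proof.** We use three events.

First, each coordinate of $v-\nabla\Phi_S(x)$ is a sum of conditionally Gaussian terms since the last refresh, with total variance at most $2\sigma_1^2$. Apply Lemma 5 to each coordinate, each possible refresh time and each later time, truncating the sum at the next refresh. Except with probability $2dT^2e^{-\iota}$, we always have $\|v-\nabla\Phi_S(x)\|\le\alpha/512$.

Second, in each call of Algorithm 2 fix a unit eigenvector $e$ for the smallest eigenvalue of $\mathcal H=\nabla^2\Phi_S(x)$. Except with probability $12(d+1)\iota KTe^{-\iota}$, every noise vector $\xi$ in every call satisfies
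$$\|\xi\|\le\frac{\alpha_H}{32},\qquad|\langle e,\xi\rangle|\le\frac{\alpha_H}{32\sqrt d}.$$

Third, a uniform unit vector has $\mathbb E\langle e,u\rangle^2=1/d$ and $\mathbb E\langle e,u\rangle^4\le3/d^2$. By Paley–Zygmund, $|\langle e,u\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$. Except with probability $Te^{-\iota}$, every call therefore has such a vector among its $6\iota$ starting points, which we may draw in advance.

The failure probabilities sum to at most $27\iota dKT^2e^{-\iota}\le\beta$. Assume that all three events hold.

*The curvature search is correct.* A returned vector has $u^\top\mathcal Hu\le-\alpha_H/4$. Conversely, suppose that $\lambda=-\lambda_{\min}(\mathcal H)\ge\alpha_H$ and nothing is returned. Then every tested $u$ has $r:=u^\top\mathcal Hu\ge-\lambda/2$.

Since $(\mathcal H+\lambda I)(L_\Phi I-\mathcal H)\succeq0$, we have $\|\mathcal Hu\|^2\le(L_\Phi-\lambda)r+\lambda L_\Phi$. With $\eta=1/(4L_\Phi)$ and $\lambda\le L_\Phi$, this gives
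$$\|(I-\eta\mathcal H)u\|^2\le1-\eta r\bigl(2-\eta(L_\Phi-\lambda)\bigr)+\tfrac14\eta\lambda\le1+\tfrac54\eta\lambda.$$
Whenever $|\langle e,u\rangle|\ge1/(2\sqrt d)$, it follows that
$$\|u-\eta w\|\le1+\tfrac{11}{16}\eta\lambda,\qquad|\langle e,u-\eta w\rangle|\ge\left(1+\tfrac{15}{16}\eta\lambda\right)|\langle e,u\rangle|.$$
Each iteration thus multiplies $|\langle e,u\rangle|$ by at least $1+\eta\lambda/5$. From a good starting point it would exceed $1$ after $K$ iterations, a contradiction.

*The path budget is not reached.* A gradient step lowers $\Phi_S$ by at least
$$s_1\left(\frac\alpha2-\frac\alpha{512}\right)-\frac{L_\Phi s_1^2}2\ge\frac{\alpha s_1}{512}.$$
Since $\bar\rho s_2\le L$, inequality (3) shows that a curvature step lowers it by at least
$$\frac{\alpha_Hs_2^2}8-\bar\rho s_2^3-\frac{\alpha s_2}{512}=\frac{\alpha s_2}{512}.$$
By Assumption 4, the path including any proposed step has length at most $P$. The algorithm therefore returns in step 2, where both claimed inequalities hold.

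Finally, let $\alpha=\gamma R/4$ and $\bar\rho R\le\gamma$. Then $\alpha_H\le\gamma/2$, and (2) gives
$$\operatorname{gap}_R(x)\le\alpha R+\tfrac12\alpha_HR^2+\tfrac12\bar\rho R^3\le\gamma R^2.\qquad∎$$

#### The hard inputs

Both lower bounds use records $z\in\{0,\pm e_1,\dots,\pm e_b\}\subset\mathbb R^b$. For $\omega\in\{\pm1\}^b$, let $P_\omega$ put mass $p/b$ on each $\omega_te_t$ and the remaining mass on $0$. For $j\in\{\pm1\}^b$ write $a_j=\langle j,\omega\rangle/b$. Then
$$\mathbb E_{P_\omega}\langle j,z\rangle=pa_j,\qquad\mathbb E_{P_\omega}\|z\|=p.\tag{4}$$

**Lemma 3.** *Let $d_0\ge20$ and $n\ge1$. There are $1\le b\le d_0/20$ and $p\in[\min\{1/2,d_0/(160n\varepsilon)\},1]$ with the following properties.*

1. *There are unit vectors $c_j\in\mathbb R^{d_0}$, indexed by $\{\pm1\}^b$, with $|\langle c_j,c_l\rangle|\le1/2$ for $j\ne l$.*
2. *Each $P_\omega$ is the empirical distribution of a dataset $S_\omega$ of size $n$.*
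3. *For every $(\varepsilon,\delta)$-DP algorithm with output $J\in\{\pm1\}^b$, some $\omega$ has $\Pr(a_J\le3/4)>0.1$. This holds whether the input is $S_\omega$ or is drawn from $P_\omega^n$.*

*Proof.* Take
$$b=\min\{n,\lfloor d_0/20\rfloor\},\qquad m=\min\{\lfloor n/b\rfloor,\lfloor1/(2\varepsilon)\rfloor\},\qquad p=bm/n.$$
If $m=\lfloor n/b\rfloor$, then $p\ge1/2$. Otherwise $b\ge d_0/40$ and $m\ge1/(4\varepsilon)$. This proves the bound on $p$. For part 2, take $m$ copies of each $\omega_te_t$ and fill up with zeros.

For part 1, draw the $c_j$ independently from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality and a union bound, the failure probability is at most $4^be^{-d_0/8}<1$.

For part 3, flipping $\omega_t$ changes $m$ records of $S_\omega$. Under the natural coupling, it also changes $m$ records of the random sample in expectation. By Lemma 6 the output laws are within total variation $m\varepsilon\le1/2$. For uniform $\omega$ we get $\mathbb E[J_t\omega_t]\le1/2$ for every $t$, and hence $\mathbb Ea_J\le1/2$. If part 3 failed, we would have $\mathbb Ea_J\ge0.9\cdot\frac34-0.1>\frac12$. ∎

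#### Proof of Theorem 2

We may assume $d=d_y=d_0$. The loss ignores any further primal coordinates and applies the penalty $-\mu\|\cdot\|^2$ to any further dual ones. Take $b,p,c_j$ from Lemma 3. The hypotheses on $n$ and $\Lambda$ make $p\Lambda$ larger than any prescribed universal constant.

**Construction.** Let $\chi(v)=(1-4\|v\|^2)_+^4$ and
$$g_z(v)=-\sum_j\langle j,z\rangle\,\chi(v-c_j).$$
The centers are at least $1$ apart, so the summands have supports with disjoint interiors. These supports lie in $\|v\|\le3/2$. The first three derivatives of $g_z$ are bounded in operator norm by a universal constant $C_0$.

The function $\psi(v)=6C_0\sqrt{1+\|v\|^2}$ is convex and has $\nabla^2\psi\succeq C_0I$ on $\|v\|\le3/2$. Its first three derivatives are also universally bounded. In particular, $g_z-\|z\|\psi$ is concave for every record.

With $A=50\gamma R^2$ and $\ell=\sqrt\kappa R/16$, define
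$$F(x,y;z)=-\mu\Bigl\|y-\tfrac{\sqrt\kappa}4x\Bigr\|^2+8\gamma\|x\|^2+\frac Ap\Bigl[g_z(y/\ell)+(p-\|z\|)\,\psi(y/\ell)\Bigr].$$

**The assumptions.** The first two terms are quadratic and do not involve $z$. Their Hessian has norm at most $2\mu+L/8+16\gamma\le L/2$. Up to universal factors, the first three derivatives of the last term are bounded by
$$\frac{\gamma R}{p\sqrt\kappa}\le\frac M{p\Lambda},\qquad\frac\gamma{p\kappa}\le\frac L{p\Lambda},\qquad\frac\gamma{p\kappa^{3/2}R}\le\frac\rho{p\Lambda}.$$
Assumptions 1 and 2 follow because $p\Lambda$ is large.

The only part of $F$ that is not concave in $y$ is $A\psi(y/\ell)$. Since $A/(\mu\ell^2)=12800\gamma/L$, its Hessian is at most $\mu I$ when $c$ is small. Hence $\nabla_y^2F\preceq-\mu I$, which is Assumption 3.

**The value function.** Put $u=4x/R$ and $v=y/\ell$. By (4), the $\psi$ terms cancel on average, and the objective on $S_\omega$ is
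$$-\mu\ell^2\|v-u\|^2+\frac A{100}\|u\|^2+A\,g(v),\qquad g(v)=-\sum_ja_j\chi(v-c_j).$$
The function $g$ has a universal Lipschitz constant, and $A/(\mu\ell^2)$ is small. Maximizing over $v$ therefore gives
$$\frac{\Phi_S(x)}A=g(u)+\frac{\|u\|^2}{100}+r(u),\qquad0\le r(u)\le\frac1{100}.\tag{5}$$
Thus $\Phi_S(0)-\inf\Phi_S\le2A\le\Delta$.

**Decoding.** At a $(\gamma,R)$-local minimum, no move of length at most $4$ in $u$ lowers (5) by more than $0.02$.

If $\|u\|>3$, a unit step toward the origin keeps $g=0$ and lowers (5) by more than $0.04$. So $\|u\|\le3$, and $c_\omega$ is within reach. At $c_\omega$ the value of (5) is at most $-0.98$, which forces $g(u)\le-0.96$.

The center $c_J$ nearest to $u$ therefore has $a_J\ge0.96$. Since $J$ is a function of the private output, success with probability $0.9$ on every $S_\omega$ would contradict Lemma 3. ∎

#### Proof of Lemma 2

Let $x'$ minimize $\Phi_S$ on the ball of radius $R$ about $x$, and let $\bar x$ be the midpoint of $x$ and $x'$. Write $y,y',\bar y$ for the maximizers at these three points. Smoothness of $f_S(\cdot,\bar y)$ and strong concavity give
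$$\begin{aligned}\Phi_S(x')\le f_S(\bar x,\bar y)&\le\frac{f_S(x,\bar y)+f_S(x',\bar y)}2+\frac{LR^2}8\\&\le\frac{\Phi_S(x)+\Phi_S(x')}2-\frac\mu4\left(\|\bar y-y\|^2+\|\bar y-y'\|^2\right)+\frac{LR^2}8.\end{aligned}$$
Hence $\mu\|y-y'\|^2\le V^2$, where $V=V_S(x)$. Also $\mu R^2\le LR^2\le V^2$.

For a neighbor $S'$, the function $r=f_{S'}-f_S$ is $(M/n)$-Lipschitz. Put $t=M/(n\sqrt\mu)$. Then
$$\Phi_{S'}(x)\ge\Phi_S(x)+r(x,y),\qquad\Phi_{S'}(x')\le\Phi_S(x')+r(x',y')+t^2/2.$$
The second inequality uses strong concavity and $\max_s(Ms/n-\mu s^2/2)=t^2/2$.

Since $|r(x,y)-r(x',y')|\le2tV$, we obtain $V_{S'}(x)^2\ge V^2-8tV-2t^2$. If $V\ge t$, this yields $V-V_{S'}(x)\le10t$. If $V<t$, the same bound is immediate. Exchanging $S$ and $S'$ completes the proof. ∎

#### Proof of Theorem 3

Let $\mu>0$. Starting at $0$, move to the best point within distance $2R$ as long as this gains more than $\gamma R^2/4$. The process stops at a point $x^\circ$ with
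$$\|x^\circ\|\le\frac{8\Delta}{\gamma R},\qquad\operatorname{gap}_{2R}(x^\circ)\le\frac{\gamma R^2}4.$$
Testing a gradient step of length $R$ shows that $\|\nabla\Phi_S(x^\circ)\|\le L_\Phi R$. Every $x$ within $r_0=\gamma R/(8L_\Phi)$ of $x^\circ$ then has $\Phi_S(x)\le\Phi_S(x^\circ)+\gamma R^2/4$. Hence $\operatorname{gap}_R(x)\le\gamma R^2/2$.

A fixed $r_0$-net $\mathcal X$ of the ball of radius $8\Delta/(\gamma R)$ thus contains such a point, and $\log|\mathcal X|=\tilde O(d)$. Run the exponential mechanism on $\mathcal X$ with score $V_S$. It succeeds if its error is at most
$$R\sqrt{L+4\gamma}-R\sqrt{L+2\gamma},$$
which is at least $\gamma R/\sqrt{5L}$. By Lemma 2 this holds at the stated sample size. This algorithm takes exponential time.

If $\mu=0$, subtract $\gamma R^2\|y-y_0\|^2/(2D^2)$ from the loss, for a fixed $y_0\in\mathcal Y$. This changes every gap by at most $\gamma R^2/2$. The net argument, applied with $\gamma/2$, supplies a point whose new gap is at most $\gamma R^2/4$.

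The new gap has sensitivity at most $M(R+D)/n$. Indeed, $f_{S'}-f_S$ differs by at most this amount between any $(x,y)$ and $(x',y')$ with $\|x-x'\|\le R$. Use this gap as the score and require error at most $\gamma R^2/4$. ∎

#### Proof of Proposition 1

Let $\mu>0$. Run Algorithm 1 with a refresh at every step, and return as soon as $\|v\|<\alpha/2$. It makes at most $1+P/s_1$ queries, each of sensitivity $G/n$. The proof of Theorem 1 gives privacy and $\|\nabla\Phi_S(x)\|\le\alpha$ with
$$n=\tilde O\!\left(\frac{G\sqrt{d\,(1+L_\Phi\Delta/\alpha^2)}}{\alpha\varepsilon}\right).$$
Moreover,
$$\Phi_S(x+h)\ge f_S(x+h,y^\star(x))\ge\Phi_S(x)-\alpha\|h\|-\tfrac L2\|h\|^2.$$
Taking $\alpha=LR/4$ gives $\operatorname{gap}_R(x)\le3LR^2/4$.

If $\mu=0$, first subtract $LR^2\|y-y_0\|^2/(4D^2)$ from the loss. This preserves $L$-smoothness in $x$ and changes the gap by at most $LR^2/4$. ∎

#### Proof of Theorem 4

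Apply Lemma 3 with $d_0=d$. Put $k_j(z)=2+\langle j,z\rangle\in[1,3]$, whose average is $\bar k_j=2+pa_j$. For $j\ne l$,
$$\lambda_{\max}(c_jc_j^\top+c_lc_l^\top)=1+|\langle c_j,c_l\rangle|\le\tfrac32.\tag{6}$$
For a unit vector $u$, let $J(u)$ maximize $|\langle c_j,u\rangle|$. By (6), no other index has $|\langle c_j,u\rangle|>0.9$.

In each setting we construct a function $F_0(u,y;z)$ for $\|u\|\le1$. Its value function $\phi$ on $S_\omega$ will be nonnegative and positively homogeneous of degree two. It will satisfy
$$\phi(u)\ge\vartheta(\bar k_{J(u)})\ \text{ for unit }u,\qquad\phi(c_\omega)\le\vartheta(\bar k_\omega),\tag{7}$$
for a function $\vartheta:[1,3]\to(0,1)$ with $\vartheta'\le-1/1000$.

**Setting (a).** Let $\mathcal Y=\{Y\succeq0:\operatorname{tr}Y=1\}$, with the Frobenius norm, and let
$$F_0(u,Y;z)=u^\top Yu-\|u\|^2\sum_jk_j(z)\,(c_j^\top Yc_j-0.9)_+^3.$$
This is concave in $Y$ and homogeneous in $u$. By (6), at most one summand is nonzero at any $Y\in\mathcal Y$. The gradient, the Hessian and the Lipschitz constant of the Hessian are therefore universally bounded.

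Take $\vartheta(k)=1-k/1000$. The choice $Y=uu^\top$ proves the first part of (7). For the second, put $s=c_\omega^\top Yc_\omega\le1$. The objective at $u=c_\omega$ is at most $s-\bar k_\omega(s-0.9)_+^3$. This increases on $[0,1]$ and equals $\vartheta(\bar k_\omega)$ at $s=1$.

**Setting (b).** Write $y=(v,t,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{2^b}$. Let $\mathcal K$ be the convex cone defined by
$$\|v\|\le t,\qquad w_j\ge\langle c_j,v\rangle-0.9\,t\quad\text{for all }j.$$
Let $\mathcal Y=\mathcal K\cap\{\|y\|\le2\}$ and
$$F_0(u,y;z)=\langle u,v\rangle-\frac12\Bigl(\|v\|^2+t^2+\sum_jk_j(z)\,w_j^2\Bigr).$$
This is quadratic and $1$-strongly concave in $y$, with universally bounded derivatives on $\mathcal Y$. It vanishes at $y=0$ and is negative for $\|y\|>2$. We may therefore maximize over all of $\mathcal K$, which gives homogeneity. The best choice of $w_j$ is $(\langle c_j,v\rangle-0.9t)_+$.

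Take
$$\vartheta(k)=\max_s\left[s-s^2\left(1+\frac k{200}\right)\right]=\frac{50}{200+k}.$$
For a unit vector $u$, choose $v=su$ and $t=s\ge0$. Only $w_{J(u)}$ can be nonzero, and it is at most $s/10$. This proves the first part of (7).

For the second part, put $s=\langle c_\omega,v\rangle\le t$. We may assume $s>0$. The objective at $u=c_\omega$ is at most
$$s-\tfrac12s^2-\tfrac12t^2-\tfrac12\bar k_\omega(s-0.9t)_+^2.$$
For $t\ge s$, its derivative in $t$ is at most $-t+0.27t<0$. It is therefore largest at $t=s$, where it is at most $\vartheta(\bar k_\omega)$.

**The saddle.** Let $\pi(x)=x/\sqrt{1+\|x\|^2}$, $\theta=\vartheta(2+3p/4)$ and $\lambda=p/8000$. Define
$$F(x,y;z)=F_0(\pi(x),y;z)-\theta\|\pi(x)\|^2+\lambda\left(\sqrt{1+\|x\|^2}-1\right).$$
The first three derivatives of $\pi$ and of $\sqrt{1+\|x\|^2}$ are universally bounded. So $M,L,\rho$ and $\sup\|\nabla F\|$ are too. For a unit vector $u$ and $s\ge0$,
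$$\Phi_S(su)=\frac{s^2}{1+s^2}\bigl(\phi(u)-\theta\bigr)+\lambda\left(\sqrt{1+s^2}-1\right).\tag{8}$$
Thus $\Phi_S\ge-1$, $\Phi_S(0)=0$ and $\nabla\Phi_S(0)=0$.

By (7), $\phi(c_\omega)-\theta\le-p/4000=-2\lambda$. Hence $\Phi_S(sc_\omega)\le-\lambda s^2/2$ for $s\in[0,1]$. Choosing $c$ so that $\gamma_n\le\lambda/10$ proves part 1.

**Decoding.** Write the output as $x=su$, using a fixed unit vector $u$ if $x=0$. By Lemma 3, for some $\omega$ we have $a_{J(u)}\le3/4$ with probability greater than $0.1$. On this event, (7) gives $\phi(u)\ge\theta$, so $\Phi_S(x)\ge0$. Fix any $R\in(0,1]$.

- If $s\le R/2$, the point $Rc_\omega/2$ is within distance $R$ of $x$. Hence $\operatorname{gap}_R(x)\ge\lambda R^2/8$.
- If $s>R/2$, move toward the origin by $R/2$. The first term of (8) does not increase. By convexity, the second falls by at least $\lambda(\sqrt{1+R^2/4}-1)\ge\lambda R^2/9$.

This proves part 2. ∎

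For Remark 4, take $u$ near $-c_j$ in setting (b). Then $\langle c_l,u\rangle<0.9$ for all $l$, so $\phi(u)=1/4>\theta$. By (8), $\Phi_S$ has a positive definite Hessian at $su$ for all small $s>0$.

### B.2 Proof for the Population Loss

**Lower bounds.** The population objective under $P_\omega$ equals the empirical objective on $S_\omega$, and Lemma 3 covers both kinds of input. The proofs of Theorems 2 and 4 therefore apply unchanged.

In the instance of Theorem 2, the bracketed term has a universal Lipschitz constant in $v$. Every sample thus satisfies $\Phi_S(0)-\inf\Phi_S=O(A/p^2)=O(\Lambda^2\gamma R^2)$. The instance also meets the hypothesis of the upper bound, with a dimension-free $\Delta$.

**Upper bound.** We use the hybrid argument of Bassily et al. (2016). Put $\eta=\gamma R^2$. Run Algorithm 1 to find a $(\gamma/50,R)$-local minimum of $\Phi_S$, with $\beta=0.01$ and privacy parameters
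$$\varepsilon'=\min\left\{\varepsilon,\frac{\gamma R}{50G}\right\},\qquad\delta'=\min\{\delta,\varepsilon'/2\}.$$
Call the output $\hat x$. Let $W(x,S)$ be the smaller of $\eta$ and the gap of $\Phi_S$ at $x$. Then $\mathbb EW(\hat x,S)\le0.03\eta$. By Lemma 4, $W$ has sensitivity at most $GR/n$.

Let $S'$ be an independent sample. Let $S^i$ take its first $i$ records from $S'$ and the rest from $S$, and put $D_i(x)=W(x,S^i)-W(x,S^{i-1})$.

Exchanging the $i$th records of $S$ and $S'$ preserves their joint law. It negates $D_i$ and replaces the algorithm's input by a neighbor. Since $|D_i|\le GR/n$, Lemma 6 gives $\mathbb ED_i(\hat x)\le\varepsilon'GR/n$. Summing over $i$,
$$\mathbb EW(\hat x,S')\le0.03\eta+\varepsilon'GR\le0.05\eta.\tag{9}$$

Now fix $x$, and let $x'$ minimize $\Phi$ within distance $R$ of $x$. Put $X=\Phi_{S'}(x)-\Phi_{S'}(x')$. We have $\mathbb E\Phi_{S'}(x)\ge\Phi(x)$. Strong concavity at the population maximizer gives
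$$\mathbb E\Phi_{S'}(x')\le\Phi(x')+\frac{\mathbb E\|\nabla_yf_{S'}(x',y^\star(x'))\|^2}{2\mu}\le\Phi(x')+\frac{M^2}{2\mu n}.$$
The Efron–Stein inequality gives $\operatorname{Var}X\le G^2R^2/n$. Since $W(x,S')\ge\min\{X,\eta\}$, the population gap satisfies
$$\min\{\operatorname{gap}_R(x),\eta\}\le\mathbb EW(x,S')+\frac{M^2}{2\mu n}+\frac{GR}{\sqrt n}.$$
The last two terms sum to at most $0.05\eta$ once $n$ exceeds a quantity independent of $d$ and $d_y$. Substitute $x=\hat x$ and use (9). Markov's inequality yields $\Pr(\operatorname{gap}_R(\hat x)>\eta)\le0.1$. ∎

## C Auxiliary Lemmas

**Lemma 4.** *If $\mu>0$, then $\nabla\Phi_S(x)$ has sensitivity at most $G/n$, where $G=2\kappa M$. For a regular problem, $\nabla^2\Phi_S(x)$ changes between neighbors by at most $H/n$ in operator norm, where $H=2\kappa^2(2L+\rho M/\mu)$.*

*Proof.* Adding the optimality conditions for two neighbors and using strong concavity shows that their maximizers differ by at most $M/(\mu n)$. The gradients thus differ by at most $(1+\kappa)M/n$.

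The matrices $Q$ in (1) differ by at most $(2L+\rho M/\mu)/n$. For a unit vector $h$, both maxima in (1) are attained with $\|k\|\le\kappa$. The maxima therefore differ by at most $1+\kappa^2$ times that amount. ∎

**Lemma 5.** *Let each $\xi_t$ be a standard Gaussian vector given the past. Let each $a_t$ be determined by the past, with $\sum_t\|a_t\|^2\le V$ always. Then*
$$\Pr\Bigl(\sum_t\langle a_t,\xi_t\rangle>\sqrt{2V\iota}\Bigr)\le e^{-\iota}.$$
*Consequently, an adaptive sequence of Gaussian queries is $(\varepsilon,\delta)$-DP if the ratios of squared sensitivity to variance always sum to at most $\varepsilon^2/(8\log(2/\delta))$.*

*Proof.* For every $s$, the process $\exp(s\sum_t\langle a_t,\xi_t\rangle-\frac{s^2}2\sum_t\|a_t\|^2)$ is a martingale. Markov's inequality with $s=\sqrt{2\iota/V}$ proves the first claim.

The privacy loss of the transcript is $\sum_t(\langle a_t,\xi_t\rangle+\|a_t\|^2/2)$, where $a_t$ is the change in query $t$ divided by its noise standard deviation. With probability at least $1-\delta$, this is at most $V/2+\sqrt{2V\log(1/\delta)}\le\varepsilon$. ∎

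**Lemma 6.** *If $\delta\le\varepsilon/2$, the output laws of an $(\varepsilon,\delta)$-DP algorithm on two neighbors are within total variation $\varepsilon$.*

*Proof.* Let an event attain the total variation distance $t$. Apply the privacy inequality to this event and, in the opposite direction, to its complement. Adding the two gives $1+t\le e^\varepsilon(1-t)+2\delta$. Hence $t\le\tanh(\varepsilon/2)+\delta\le\varepsilon$. ∎
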